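\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\NPc}{\NP\cap\coNP}
\newcommand{\PiTwo}{\mathrm{\Pi}_2^{\mathsf{p}}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\retry}{\mathbin{\triangleleft}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\title{When Do Pareto-Optimal Strategies Exist under a Sure Parity Objective?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pareto-Optimal Strategies under Sure Parity}
\institute{}
\maketitle

\begin{abstract}
In a finite Markov decision process with $n$ reachability objectives, every strategy is matched or beaten by a Pareto-optimal one. This can fail once a parity condition must hold surely. We study this failure for randomized strategies, sink targets, and a parity condition that is enforceable from every state. The sets of achievable thresholds turn out to be exactly the non-empty, convex, downward-closed, rational semilinear subsets of $[0,1]^n$. Testing a given vector of non-strict thresholds is in $\NPc$, where the previous bound was $\mathsf{EXPTIME}$. Questions about the whole set are harder. Already for two targets, it is $\NP$-complete whether a Pareto-optimal strategy exists, and $\coNP$-complete whether the sure condition costs nothing. Whether Pareto-optimal strategies dominate all others is $\coNP$-complete for each fixed $n\ge2$, and $\PiTwo$-complete when $n$ is part of the input. All lower bounds hold for sure termination in MDPs whose only cycle outside the sinks is one self-loop.
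\end{abstract}

\section{Introduction}

A controller for a \emph{Markov decision process} (MDP) often has to weigh several goals against each other. The usual advice is to choose among the \emph{Pareto-optimal} strategies, which cannot be improved for one goal without harming another. For reachability goals this advice is safe, because the achievable probability vectors form a closed polytope~\cite{EKVY}. Berthon, Katoen and Winkler~\cite{BKW} added a parity condition that must hold \emph{surely}, that is, on every path the strategy allows. They showed that this leaves the interior of the polytope intact but may delete parts of its boundary. The boundary is where the optimal trade-offs lie, so we ask what remains of Pareto optimality.

\subsubsection{Running example.}
A service wants its answer to a request to be \emph{accurate} and \emph{fresh}. It can try to contact a server, and each attempt succeeds with probability $\frac12$. Once connected, it chooses between two plans, which meet the two goals with probabilities $(1,\frac12)$ and $(\frac12,1)$. It can also quit and use a local fallback, with probabilities $(r,r)$. The service must surely terminate, so it quits with some probability $t>0$. Its possible outcomes are
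\[
 (1-t)\,x+t\,(r,r),\qquad x\in\conv\{(1,\tfrac12),(\tfrac12,1)\},\quad 0<t\le1 .
\]
If $r<\frac34$, no strategy is Pareto-optimal. If $\frac34\le r<1$, every strategy is matched or beaten by a Pareto-optimal one, but the vector $(1,\frac12)$ is lost. If $r=1$, nothing is lost.

\subsubsection{This paper.}
For a finite MDP with one sure parity objective and $n$ sets of sink targets, we determine which sets of achievable thresholds can occur. We then classify four decision problems.
\begin{enumerate}
\item[(a)] \textsc{Existence}: is some strategy Pareto-optimal?
\item[(b)] \textsc{Domination}: is every strategy matched or beaten by a Pareto-optimal one?
\item[(c)] \textsc{Losslessness}: does the sure objective leave the achievable set unchanged?
\item[(d)] \textsc{Ordering}: can the targets be ordered so that a lexicographic optimum exists?
\end{enumerate}
Without the sure objective, all four answers are always yes. Problem (d) is prompted by an example in~\cite{BKW} in which only one of the two orders admits an optimum.

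\begin{table}[t]
\caption{Sure parity with $n$ sink targets. Rows in bold are new.}
\label{tab}
\centering
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
\emph{Question} & \emph{Fixed $n\ge2$} & \emph{$n$ in the input} & \emph{Reference}\\
\midrule
Given strict thresholds & $\NPc$ & $\NPc$ & \cite{BKW}\\
Optimum for a given order & $\NPc$ & $\NPc$ & \cite{BKW}\\
Given non-strict thresholds & $\mathsf{EXPTIME}$ & $\mathsf{EXPTIME}$ & \cite{BKW}\\
\textbf{Given non-strict thresholds} & $\NPc$ & $\NPc$ & Thm.~\ref{thm:shape}\\
\textbf{Existence} & $\NP$-complete & $\NP$-complete & Thm.~\ref{thm:exist}\\
\textbf{Losslessness} & $\coNP$-complete & $\coNP$-complete & Thm.~\ref{thm:exist}\\
\textbf{Ordering} & $\NPc$~\cite{BKW} & $\NP$-complete & Thm.~\ref{thm:exist}\\
\textbf{Domination} & $\coNP$-complete & $\PiTwo$-complete & Thm.~\ref{thm:dom}\\
\bottomrule
\end{tabular}
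\end{table}

\subsubsection{Contributions.}
Table~\ref{tab} lists our complexity results. As in~\cite{BKW}, strategies may randomize, and the parity condition is assumed to be enforceable from every state.

Section~\ref{sec:shape} characterizes the achievable sets. It also lowers the bound for non-strict thresholds from $\mathsf{EXPTIME}$ to $\NPc$, the bound known for a single target. Both results use the fact that the sure objective only constrains \emph{which} actions a solution of the usual linear program uses.

Section~\ref{sec:exist} settles (a), (c) and (d). Problems (a) and (c) are hard already in the plane, where the achievable set is a convex polygon with parts of its boundary missing.

Section~\ref{sec:dom} settles (b), whose complexity rises by one level of the polynomial hierarchy when the number of targets is unbounded. None of our lower bounds depends on the difficulty of parity games: one retry loop, as in the running example, suffices.

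\subsubsection{Related work.}
The closest work is~\cite{BKW}, whose algorithms concern one given threshold vector or one given order. We borrow two ideas from it: alternating a geometric restriction with the pruning of states, and obtaining relative interior points as mixtures of approximations. We apply them to the linear program of Etessami et al.~\cite{EKVY}, which avoids computing Pareto frontiers. The pruning step uses a result of Berthon, Randour and Raskin~\cite{BRR}, which builds on~\cite{AKV}. Sproston~\cite{Spr} has since extended the results of~\cite{BKW} to probabilistic timed automata, starting from the $\mathsf{EXPTIME}$ bound.

That a sure condition can make a \emph{single} optimum unattainable was observed in~\cite{AKV}. Yamauchi and Tei~\cite{YT} show that attaining a single optimum by a pure finite-memory controller is $\mathsf{P}^{\NP}$-complete in stochastic games with Streett objectives. Their reduction also stores information in differences of values and ends with a retry, but it uses an adversary and unboundedly many Streett pairs. The property in (b) is known in vector optimization as the \emph{domination property}~\cite{Henig}. We know of no earlier complexity classification of (a)--(d) for MDPs.

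Two devices in our reductions are familiar from the theory of neural networks. One writes a piecewise linear function as a difference of support functions~\cite{ZNL}. The other folds an interval by iterating the tent map~\cite{Tel}. Froese, Grillo and Skutella~\cite{FGS} use the first to relate positivity of networks to containment of zonotopes in unbounded dimension.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. Vectors are ordered componentwise, and a vector is \emph{positive} if all its entries are. The unit vectors are $e_i$, and $\one$ is their sum. For $X\subseteq\R^n$ we write $\dn X$ and $\up X$ for the downward and upward closures in $\R^n$, and $\Max X$ for the set of maximal elements. The closure, relative interior and convex hull are $\cl X$, $\ri X$ and $\conv X$.

The \emph{support function} of a polytope $K$ is $h_K(w)=\max_{x\in K}w\cdot x$. A point attaining this maximum is \emph{$w$-optimal in $K$}. Recall that $h_{P+Q}=h_P+h_Q$ and $h_{\conv(P\cup Q)}=\max(h_P,h_Q)$.

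A set is \emph{semilinear} if it is a finite Boolean combination of linear inequalities with rational coefficients. A rational vector is \emph{small} if its bit size is polynomial in the size of the input. A semilinear set is \emph{short} if it has a description, of any length, in which each inequality has a small coefficient vector.

\subsection{MDPs, Strategies, and Instances}

An MDP $\Gamma=(S,\mathit{Act},\mathbf{P})$ has finitely many states and actions. Each state $s$ enables at least one action $a$, and $\mathbf{P}(s,a,\cdot)$ is then a rational distribution on $S$, given in binary. A \emph{sink} is a state that cannot be left. A \emph{strategy} maps each history in $S^+$ to a distribution on the actions enabled at its last state. A history is \emph{consistent} with a strategy if it has positive probability, and an infinite path is consistent if all its prefixes are. Given priorities $\rho\colon S\to\mathbb{N}_0$, a strategy is \emph{winning} from $s$ if, on every consistent path from $s$, the largest priority seen infinitely often is even.

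We also describe strategies that make private random choices, with finitely many outcomes per step, and remember them. Such a strategy is brought into the above form by playing each action with its conditional probability given the states seen so far. This preserves the joint distribution of the history and the next action. It also preserves the consistent paths: if each prefix of a path is compatible with some sequence of private outcomes, then by K\H{o}nig's lemma one infinite sequence is compatible with all prefixes. In particular, finite mixtures of winning strategies are winning.

\begin{definition}[Instance]
An \emph{instance} consists of an MDP, an initial state $s_0$, priorities $\rho$, and sets of sinks $F_1,\dots,F_n$, such that every state has a winning strategy. It is a \emph{one-loop instance} if $\rho$ is $0$ on sinks and $1$ elsewhere, every sink lies in some $F_i$, and the only cycle among non-sinks is a single self-loop.
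\end{definition}

In the terminology of~\cite{BKW}, instances are clean for $\rho$. One-loop instances are also clean for the targets, a condition that our upper bounds do not need.

\subsection{Achievable Sets and Pareto Optimality}

The \emph{value} $\val(\sigma)\in[0,1]^n$ of a strategy lists its probabilities of reaching $F_1,\dots,F_n$. Let $V(s)$ be the set of values of the winning strategies from $s$. It is convex, by mixing. The \emph{achievable set} is
\[
 A=[0,1]^n\cap\dn V(s_0),
\]
and $A_0$ is defined in the same way from all strategies. A winning strategy is \emph{Pareto-optimal} if its value lies in $\Max A=\Max V(s_0)$.

Thus \textsc{Existence} asks whether $\Max A\ne\emptyset$, \textsc{Domination} whether $A\subseteq\dn\Max A$, and \textsc{Losslessness} whether $A=A_0$. \textsc{Ordering} asks whether $A$ has a lexicographic maximum for some order of the coordinates.

\subsection{Existing Results}

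\begin{theorem}[Known results]\label{thm:known}
\begin{enumerate}
\item\label{k:brr} \textup{(\cite[Thm.~4]{BRR})} Deciding whether a state has a winning strategy that reaches a given set almost surely is in $\NPc$. If such a strategy exists, then one with finite memory does.
\item\label{k:closed} \textup{(\cite{EKVY})} The set $A_0$ is closed.
\item\label{k:rabin} \textup{(\cite{Rabin})} If a labelling of the full $k$-ary tree by a finite alphabet satisfies a monadic second-order sentence, then so does a labelling computed by a finite automaton.
\item\label{k:convex} \textup{(\cite[Thm.~6.3]{Rock}, \cite{Iser})} A convex set and its closure have the same relative interior. A point of a polytope $K$ is maximal iff it is $w$-optimal for some positive $w$. In particular, $\Max K$ is a union of faces.
\item\label{k:short} \textup{(\cite[Ch.~10]{Schr}, \cite{Sontag})} A non-empty short set contains a small point, the vertices of a short polytope are small, and projections of short sets are short.
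\end{enumerate}
\end{theorem}

The bounds in item~\ref{k:short} do not depend on the number of inequalities. Indeed, the projection of a system of strict and non-strict inequalities in $d$ variables is described by combinations of at most $d+1$ of them, with subdeterminants as multipliers. So a set is short if it is defined from short sets by Boolean operations and quantifier blocks nested to bounded depth. We also use the standard equalities $\mathsf{P}^{\NPc}=\NPc$ and $\NP^{\NPc}=\NP$.

Any strategy can be followed for a long time and then replaced by a winning one. Together with item~\ref{k:closed}, this gives $\cl A=A_0$, as in~\cite{BKW}. So \textsc{Losslessness} holds iff $A$ is closed. It implies \textsc{Domination} by compactness, and \textsc{Domination} implies \textsc{Existence}.

\section{Sure Parity and the Shape of Achievable Sets}
\label{sec:shape}

The main result of this section describes the achievable sets and shows how to test single points.

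\begin{theorem}\label{thm:shape}
\begin{enumerate}
\item A subset of $[0,1]^n$ is the achievable set of some instance iff it is non-empty, convex, semilinear, and downward closed within $[0,1]^n$.
\item Given an instance and a rational vector $p$, both $p\in A$ and $p\in\Max A$ can be decided in $\NPc$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. For the first two we normalize the instance. We may assume that $s_0$ is not a sink. We give each non-sink an action $\mathit{stop}$, leading to a new sink of priority $0$ that lies in no target. This does not change $A$, since a strategy can switch to a winning strategy instead of stopping.

A \emph{pair} is a non-sink together with an enabled action. For a set $E$ of pairs, let $S_E$ be the set of states occurring in $E$. A strategy is \emph{proper in $E$} if it uses only pairs of $E$, is winning, and reaches a sink almost surely.

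\begin{definition}[Good sets and flows]
A set $E$ of pairs is \emph{closed} if every successor of a pair in $E$ is a sink or lies in $S_E$. It is \emph{good} if, in addition, every state of $S_E$ has a strategy that is proper in $E$. A \emph{flow from $s$} is a vector $y\ge0$, indexed by pairs, such that
\[
 \sum_a y(u,a)=[u=s]+\sum_{(u',a')}y(u',a')\,\mathbf{P}(u',a',u)
 \qquad\text{for all non-sinks }u,
\]
where $[u=s]$ is $1$ if $u=s$ and $0$ otherwise. Its value is given by $\val(y)_i=\sum_{(u,a)}y(u,a)\,\mathbf{P}(u,a,F_i)$.
\end{definition}

The support of a flow is closed. If a strategy reaches a sink in finite expected time, then its expected numbers of uses of the pairs form a flow with the same value. Let $Y_E(s)$ be the polyhedron of flows from $s$ with support contained in $E$, and let
\[
 K_E=[0,1]^n\cap\dn\val(Y_E(s_0)).
\]
We can optimize over the polytope $K_E$ by linear programming.

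\begin{lemma}\label{lem:flow}
A vector $p\in[0,1]^n$ lies in $A$ iff $p\le\val(y)$ for some flow $y$ from $s_0$ whose support is good. In particular, $A$ is short.
\end{lemma}

\begin{example}
Take the running example with $r=\frac34$. A flow of value $(1,\frac12)$ can only retry and use the first plan, so its support is not good. The value $(\frac78,\frac58)$ has a flow that also quits, and its support is good.
\end{example}

\begin{lemma}\label{lem:alg}
Let $R\subseteq[0,1]^n$ be a rational polytope given by inequalities. In polynomial time with an $\NPc$ oracle, one can decide whether $A\cap R$ is empty and, if it is not, compute $E$ with $\cl(A\cap R)=K_E\cap R$.
\end{lemma}

The third lemma builds instances. For convex sets $P$ and $Q$, define the convex set
\[
 P\retry Q=\{(1-t)p+tq \mid p\in P,\ q\in Q,\ 0<t\le1\}.
\]
A \emph{circuit} is a list $X_1,\dots,X_N$ of subsets of $\R^n$, called gates. Each $X_k$ is specified as a rational point, or as $X_i+X_j$, $\conv(X_i\cup X_j)$ or $X_i\retry X_j$ with $i,j<k$.

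\begin{lemma}\label{lem:circuit}
Let $n\ge2$. From a circuit with exactly one $\retry$-gate, one can compute in polynomial time a one-loop instance with $V(s_0)=\frac34\one+\delta X_N$ for some $\delta>0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:flow}}

For a good set $E$ and $s\in S_E$, Theorem~\ref{thm:known}(\ref{k:brr}) provides a finite-memory strategy $\tau_s$ from $s$ that is proper in $E$. It induces a finite Markov chain, so it reaches a sink in finite expected time. To \emph{cut} a strategy at step $k$ means to follow it for $k$ steps and then, unless the current state $s$ is a sink, to switch to $\tau_s$. Cutting a strategy that uses only $E$ yields a proper strategy with finite expected time.

\paragraph{From flows to strategies.}
Let $y$ be a flow from $s_0$ with good support $E$. Let $D\subseteq Y_E(s_0)$ be the set of flows of those strategies from $s_0$ that are proper in $E$ and have finite expected time. By mixing, $D$ is convex.

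Take any $y'\in Y_E(s_0)$ with support exactly $E$, and let $\mu$ be the memoryless strategy that chooses actions in proportion to $y'$. Every state of $S_E$ can reach a sink within $E$, and $\mu$ gives positive probability to all of $E$. So all states of $S_E$ are transient under $\mu$. The equations for the expected numbers of visits under $\mu$ therefore have a unique solution, and $y'$ is the flow of $\mu$. The flow of $\mu$ cut at step $k$ lies in $D$ and tends to $y'$ as $k\to\infty$.

Flows with support exactly $E$ are dense in $Y_E(s_0)$, because any flow can be moved slightly towards $y$. Hence $\cl D=Y_E(s_0)$. Since $y$ is positive on $E$, we obtain $y\in\ri Y_E(s_0)=\ri D\subseteq D$. Thus $\val(y)$ is the value of a winning strategy.

\paragraph{From strategies to flows.}
Let $\sigma$ be winning from $s_0$. Modify it to play $\mathit{stop}$ as soon as its conditional probability of reaching a sink is $0$. It remains winning and keeps its value. Moreover, every consistent history now has a consistent extension ending in a sink. The set $E$ of pairs that $\sigma$ uses with positive probability is closed.

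We show that $E$ is good. Let $s\in S_E$, and consider the continuation of $\sigma$ after a consistent history ending in $s$. It uses only $E$, it is winning, and each of its consistent histories can be extended to a sink. These properties depend only on the labelling of the tree of histories by the sets of actions played with positive probability. They are expressible in monadic second-order logic, so by Theorem~\ref{thm:known}(\ref{k:rabin}) some finite-state labelling has them. Playing uniformly on its labels is winning. It induces a finite Markov chain in which a sink always remains reachable, so it is proper in $E$.

Next, let $\sigma'$ be any strategy from a state $s\in S_E$ that uses only $E$. Cutting it at step $k$ shows that its probabilities of reaching the targets within $k$ steps form a vector in $\dn\val(Y_E(s))$. This set is a polyhedron, hence closed. So $\val(\sigma')\le\val(y')$ for some $y'\in Y_E(s)$.

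Finally, choose $k$ such that $\sigma$ uses every pair of $E$ with positive probability within $k$ steps. For each consistent $k$-step history $\pi$ ending in a non-sink $s$, choose $y_\pi\in Y_E(s)$ whose value is at least that of the continuation of $\sigma$ after $\pi$. Add $\sum_\pi\Pr(\pi)\,y_\pi$ to the expected numbers of uses during the first $k$ steps. The result is a flow from $s_0$ with support exactly $E$ and value at least $\val(\sigma)$.

For each good $E$, the conditions that $y$ is a flow with support $E$ and that $p\le\val(y)$ form a linear system with small coefficients. So $A$ is a union of projections of short sets, and is short. \qed

\subsection{Proof of Lemma~\ref{lem:alg}}

\begin{algorithm}[t]
\caption{Intersecting the achievable set with a polytope $R$}
\label{alg}
\begin{algorithmic}[1]
\State $E\gets$ the set of all pairs
\Loop
\State $Y\gets\{y\in Y_E(s_0)\mid p\le\val(y)\text{ for some }p\in R\}$
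\State \textbf{if} $Y=\emptyset$ \textbf{then return} ``empty''
\State\label{l:supp} $E'\gets$ the union of the supports of the flows in $Y$
\State\label{l:win} $W\gets$ the states of $S_{E'}$ that have a strategy proper in $E'$
\State \textbf{if} $W=S_{E'}$ \textbf{then return} $E'$
\State $E\gets\{(s,a)\in E'\mid s\in W\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

We use Algorithm~\ref{alg}. Line~\ref{l:supp} takes one linear program per pair. As $Y$ is convex, some $y^*\in Y$ has support exactly $E'$. So $E'$ is closed, and line~\ref{l:win} applies Theorem~\ref{thm:known}(\ref{k:brr}) to the MDP restricted to $E'$. Every round that does not return removes a pair from $E$, which gives the running time.

Let $y$ be a flow from $s_0$ with good support whose value is at least some point of $R$. If its support is contained in $E$, then it is contained in $E'$, and all its states lie in $W$. So $y$ belongs to $Y$ in every round. By Lemma~\ref{lem:flow}, the answer ``empty'' is therefore correct, and a returned set $E'$ satisfies $A\cap R\subseteq K_{E'}\cap R$.

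Conversely, a returned set $E'$ is good. Choose $p^*\in R$ with $p^*\le\val(y^*)$. Let $p\in K_{E'}\cap R$, say $p\le\val(y)$ with $y\in Y_{E'}(s_0)$. For $0<\varepsilon\le1$, the flow $(1-\varepsilon)y+\varepsilon y^*$ has support $E'$. Hence $(1-\varepsilon)p+\varepsilon p^*\in A\cap R$. So $A\cap R$ is non-empty and has $p$ in its closure. \qed

\subsection{Proof of Lemma~\ref{lem:circuit}}

We give priority $0$ to sinks and $1$ to all other states, and use four kinds of states $s$.
\begin{itemize}
\item A \emph{lottery} for a rational $q\in[0,1]^n$ has $V(s)=\{q\}$. To build it, assign $x\in[0,1)$ to $F_1$ if $x\ge1-q_1$, and to $F_i$, for $i\ge2$, if $x<q_i$. This divides $[0,1)$ into at most $n+1$ intervals. Each becomes a sink, entered with probability equal to its length. If $q_1+q_2\ge1$, each of these sinks lies in a target.
\item A \emph{random} state moves to $u$ with probability $\lambda$ and to $u'$ otherwise. It has $V(s)=\lambda V(u)+(1-\lambda)V(u')$.
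\item A \emph{choice} state has one action leading to $u$ and one leading to $u'$. It has $V(s)=\conv(V(u)\cup V(u'))$.
\item A \emph{retry} state has an action $\mathit{try}$, which stays in $s$ or moves to $u$ with probability $\frac12$ each, and an action $\mathit{quit}$ leading to $u'$. It has $V(s)=V(u)\retry V(u')$.
\end{itemize}
For the last equality, note that the path $s^\omega$ is not consistent with a winning strategy. Such a strategy therefore leaves $s$ within a bounded number of steps, and quits with some probability $t>0$. Its conditional values after the two exits lie in the convex sets $V(u)$ and $V(u')$. Conversely, quitting after $m\ge0$ failed tries gives $t=2^{-m}$, and mixing gives every $t\in(0,1]$.

Let $B\ge1$ bound the absolute values of all coordinates of the points in the circuit. Put $c=\frac34\one$ and $\delta_k=2^{-k}/(4B)$. We construct states $s_k$ with $V(s_k)=c+\delta_kX_k$. Where needed, for $i\le k$, let $s_{i,k}$ move to $s_i$ with probability $2^{i-k}$ and otherwise to a lottery for $c$. Then $V(s_{i,k})=c+\delta_kX_i$.

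A point $q$ becomes a lottery for $c+\delta_kq\in[\frac12,1]^n$. A sum $X_i+X_j$ becomes a fair random choice between $s_{i,k-1}$ and $s_{j,k-1}$. The other two kinds of gate become a choice state and a retry state, with $u=s_{i,k}$ and $u'=s_{j,k}$. The initial state is $s_N$. Quitting at once is winning from every state, so this is a one-loop instance. \qed

\subsection{Proof of Theorem~\ref{thm:shape}}

An achievable set is non-empty, convex and downward closed, and it is semilinear by Lemma~\ref{lem:flow}. Conversely, let $X\subseteq[0,1]^n$ have these properties. It is a finite union of cells of a rational hyperplane arrangement. Each cell is the relative interior of a rational polytope $C$, and $\ri C=C\retry\{b\}$ for the barycentre $b$ of the vertices of $C$. Lotteries, choice states and retry states thus realize each cell exactly, here allowing sinks outside all targets. An initial choice among the cells gives $V(s_0)=\conv X=X$, and hence $A=X$.

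For the second claim, let $p\in[0,1]^n$. Lemma~\ref{lem:alg} with $R=\{p\}$ decides whether $p\in A$. With $R=[0,1]^n\cap\up p$, we have $p\in\Max A$ iff $\cl(A\cap R)=\{p\}$, which linear programming decides. \qed

\section{Sure Parity and the Existence of Optimal Strategies}
\label{sec:exist}

We now turn from single points to the achievable set as a whole.

\begin{theorem}\label{thm:exist}
\textsc{Existence} is $\NP$-complete and \textsc{Losslessness} is $\coNP$-complete, both for each fixed $n\ge2$ and when $n$ is part of the input. \textsc{Ordering} is $\NP$-complete when $n$ is part of the input. The lower bounds hold for one-loop instances.
\end{theorem}

Translation and positive scaling preserve both the componentwise and the lexicographic orders. By Lemma~\ref{lem:circuit}, lower bounds can therefore be proved for sets $X=P\retry Q$, where the polytopes $P,Q$ are gates of a circuit without $\retry$. The following two lemmas concern such sets.

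\begin{lemma}\label{lem:retry}
Let $P,Q$ be polytopes, $X=P\retry Q$, $K=\conv(P\cup Q)$ and $g=h_Q-h_P$.
\begin{enumerate}
\item\label{r:max} $\Max X=X\cap\Max K$.
\item\label{r:exist} $X$ contains a point that is $w$-optimal in $K$ iff $g(w)\ge0$. Hence $\Max X\neq\emptyset$ iff $g(w)\ge0$ for some positive $w$.
\item\label{r:dom} Let $z\in\Max K$. If $g(w)<0$ for every non-zero $w\ge0$ for which $z$ is $w$-optimal in $K$, then $X\not\subseteq\dn\Max X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The midpoint of a point $x\in X$ and a point of $K$ lies in $X$. So if $x$ is not maximal in $K$, it is not maximal in $X$. The converse holds because $X\subseteq K$.

(2) If $g(w)\ge0$, take a $w$-optimal point of $Q$. If $g(w)<0$, then $w\cdot x<h_P(w)$ for all $x\in X$. The second claim follows from (1) and Theorem~\ref{thm:known}(\ref{k:convex}).

(3) Choose $x_k\in X$ with $x_k\to z$, and suppose that $x_k\le y_k\in\Max X$ for all $k$. By (1), $y_k$ is $w_k$-optimal in $K$ for some positive $w_k$ of norm $1$. By (2), $g(w_k)\ge0$. A subsequence of $(y_k,w_k)$ converges to some $(y,w)$. Then $z\le y\in K$, so $y=z$. Thus $z$ is $w$-optimal and $g(w)\ge0$, a contradiction. \qed
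\end{proof}

\begin{example}
In the running example, $g(t,1-t)=r-\frac12(1+\max(t,1-t))$. The maximum is $r-\frac34$, so a Pareto-optimal strategy exists iff $r\ge\frac34$.
\end{example}

\begin{lemma}[cf.~\cite{ZNL}]\label{lem:dc}
Let $g\colon\R^n\to\R$ be given by a straight-line program over rational linear forms, with operations $+$, $-$, $\max$, $\min$ and absolute value. One can compute in polynomial time a circuit without $\retry$ that has gates $P,Q$ with $g=h_Q-h_P$.
\end{lemma}

\begin{proof}
A linear form is $h_{\{q\}}-h_{\{0\}}$. Negation exchanges two gates, and addition takes two sums. For the maximum, use $\max(a-b,c-d)=\max(a+d,c+b)-(b+d)$. The remaining operations reduce to these. Each instruction adds a constant number of gates. \qed
\end{proof}

\subsection{Hardness for Two Targets}

\begin{lemma}\label{lem:two}
For each fixed $n\ge2$ and one-loop instances, \textsc{Existence} is $\NP$-hard, and \textsc{Losslessness} and \textsc{Domination} are $\coNP$-hard.
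\end{lemma}

\begin{proof}
It suffices to treat $n=2$, as further coordinates can be kept constant. Support functions are positively homogeneous, so we consider weights $w=(t,1-t)$ with $t\in[0,1]$. Every affine function of $t$ is a linear form in $w$.

Let $\varphi$ be a CNF formula over $x_1,\dots,x_m$. Define
\[
 \xi_1(t)=2t-1,\qquad \xi_{j+1}(t)=1-2|\xi_j(t)|\quad(j\in[m]).
\]
For a literal $\ell$, put $\xi_\ell=\xi_j$ if $\ell=x_j$ and $\xi_\ell=-\xi_j$ if $\ell=\neg x_j$. With $C$ ranging over the clauses, let
\[
 \psi(t)=\min_{C}\max_{\ell\in C}\xi_\ell(t)-2^{-m-1}.
\]
If $\varphi$ is unsatisfiable, then for every $t$ the assignment ``$x_j$ is true iff $\xi_j(t)>0$'' falsifies a clause. So $\psi<0$ on $[0,1]$.

If $\varphi$ has a satisfying assignment, solve the recurrence backwards from $\xi_{m+1}=0$. That is, set $\xi_j=\pm(1-\xi_{j+1})/2$, with sign $+$ iff $x_j$ is true. By induction, $\xi_j$ is an odd multiple of $2^{-(m+1-j)}$ in $(-1,1)$. This yields $t^*\in(0,1)$ with $|\xi_j(t^*)|\ge2^{-m}$ for all $j\in[m]$, and hence $\psi(t^*)>0$. Near $t^*$, the function $\xi_{m+1}$ is affine with non-zero slope, so $|\xi_{m+1}|$ has a convex kink at $t^*$.

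For \textsc{Existence}, take $P,Q$ with $h_Q-h_P=\psi$. By Lemma~\ref{lem:retry}(\ref{r:exist}), $P\retry Q$ has a maximal element iff $\varphi$ is satisfiable.

For the other two problems, take gates with $h_{Q'}-h_{P'}=-\psi$ and $h_R-h_{R'}=|\xi_{m+1}|$. Put $P=P'+R$ and $Q=Q'+R$. In the notation of Lemma~\ref{lem:retry}, we then have $g=-\psi$.

If $\varphi$ is unsatisfiable, then $h_P\le h_Q$ on all non-negative weights, so $P\subseteq\dn Q$ by separation. Hence $\dn X=\dn Q$ is closed, and both \textsc{Losslessness} and \textsc{Domination} hold.

If $\varphi$ is satisfiable, then near $t^*$ we have $h_K=h_P=h_{P'}+h_{R'}+|\xi_{m+1}|$. The first two summands are convex, so $h_K$ has a kink at $t^*$. The points of $K$ that are optimal for $w^*=(t^*,1-t^*)$ thus form an edge. Its midpoint is maximal in $K$ and is optimal only for multiples of $w^*$. By Lemma~\ref{lem:retry}(\ref{r:dom}), \textsc{Domination} fails, and therefore so does \textsc{Losslessness}. \qed
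\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

\paragraph{Upper bounds.}
As $A$ is short, so is $\Max A$. For \textsc{Existence}, guess a small point and check its maximality by Theorem~\ref{thm:shape}.

Lemma~\ref{lem:alg} with $R=[0,1]^n$ gives $E$ with $A_0=\cl A=K_E$. The set $K_E\setminus A$ is short, so a small point of it certifies that \textsc{Losslessness} fails.

For a given order, the set of lexicographic maxima is short. For \textsc{Ordering}, guess the order and a small $p\in A$. For each $i$, let $R_i\subseteq[0,1]^n$ consist of the points that agree with $p$ on all coordinates preceding $i$. Use Lemma~\ref{lem:alg} to check that $p_i$ is the maximum of coordinate $i$ over $\cl(A\cap R_i)$.

\paragraph{Lower bounds.}
After Lemma~\ref{lem:two}, only \textsc{Ordering} remains. For a CNF formula $\varphi$ over $x_1,\dots,x_m$, use coordinates $j$ and $j'$ for each $j\in[m]$. Let $d_{x_j}=e_j-e_{j'}$ and $d_{\neg x_j}=-d_{x_j}$. By Lemma~\ref{lem:dc}, take $P,Q$ with
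\[
 g(w)=h_Q(w)-h_P(w)=\min_C\max_{\ell\in C}\,w\cdot d_\ell .
\]
Fix an order, and let $p$ and $q$ be the lexicographic maxima of $P$ and $Q$. If $q\ge_{\mathrm{lex}}p$, then $q$ is the maximum of $P\retry Q$. Otherwise there is no maximum: the best point with parameter $t$ is $(1-t)p+tq$, and halving $t$ improves it.

Give the $k$-th coordinate of the order the weight $\varepsilon^k$. For all sufficiently small $\varepsilon>0$ we have $g(w)=w\cdot(q-p)$, and this is non-negative iff $q\ge_{\mathrm{lex}}p$. By the definition of $g$, it is non-negative iff the assignment ``$x_j$ is true iff $j$ precedes $j'$'' satisfies $\varphi$. So some order admits an optimum iff $\varphi$ is satisfiable. \qed

\section{Sure Parity and Domination by Optimal Strategies}
\label{sec:dom}

Our last problem asks whether one loses anything by considering only Pareto-optimal strategies.

\begin{theorem}\label{thm:dom}
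\textsc{Domination} is $\coNP$-complete for each fixed $n\ge2$, and $\PiTwo$-complete when $n$ is part of the input. The lower bounds hold for one-loop instances.
\end{theorem}

\begin{example}
In the game show of~\cite[Fig.~1]{BKW}, the Pareto-optimal values are $(0,1)$ and the points $(\frac13+t,1-t)$ with $0<t\le\frac13$. The vector $(0.9,0.4)$ is achievable but lies below none of them. So \textsc{Existence} holds while \textsc{Domination} fails.
\end{example}

\subsection{A Fixed Number of Targets}

We show that if domination fails, then it fails at a point above which the achievable set has a simple shape.

\begin{lemma}\label{lem:fixed}
For each fixed $n$, \textsc{Domination} is in $\coNP$.
\end{lemma}

\begin{proof}
For $x\in A$, let $A_x=A\cap\up x$ and $I(x)=\{i\mid y_i>x_i\text{ for some }y\in A_x\}$. Then $x$ is maximal iff $I(x)=\emptyset$, and $y\in A_x$ implies $I(y)\subseteq I(x)$. Call $x$ a \emph{trap} if $I(y)=I(x)\ne\emptyset$ for all $y\in A_x$. No maximal point lies above a trap. Conversely, if no maximal point lies above $x$, then any $y\in A_x$ with $I(y)$ minimal is a trap. So \textsc{Domination} fails iff there is a trap. Note that all points of $A$ above a trap are traps.

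\paragraph{Finding a simple trap.}
Suppose that traps exist. We find a small trap $x'$ such that $\cl A_{x'}$ has at most $4^n$ vertices.

The set of traps is short, so it contains a small point $x$. By Lemma~\ref{lem:alg}, $K=\cl A_x$ is a short polytope. Among its faces contained in $\Max K$, let $G$ be maximal under inclusion, and let $H$ be the affine hull of $G$. Choose small points $z\in\ri G$ and $b\in\ri K$ by averaging affine bases of vertices. For $0<\varepsilon\le1$, the point $x_\varepsilon=z+\varepsilon(b-z)$ lies in $\ri K\subseteq A_x$, so it is a trap. Segments from $x_\varepsilon$ to points of $K$ stay in $\ri K$, except possibly at their far end. Hence $\cl A_{x_\varepsilon}=K\cap\up x_\varepsilon$.

Let $C$ be the polyhedral cone generated by $K-z$. Then $z+C$ contains both $K$ and $H$. Since $z$ is maximal, $C$ contains no non-zero non-negative vector, so $C\cap\up(b-z)$ is bounded. Therefore
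\[
 (z+C)\cap\up x_\varepsilon=z+\varepsilon\,\bigl(C\cap\up(b-z)\bigr)
\]
shrinks to $z$ as $\varepsilon\to0$. A face contained in $\Max K$ that contains $z$ must contain $G$, and so equals $G$. Thus $\Max K$ and $H$ agree near $z$. For all $\varepsilon$ close enough to $0$ we obtain
\[
 \Max K\cap\up x_\varepsilon=H\cap\up x_\varepsilon .
\]
The set of $\varepsilon\in(0,1]$ satisfying this equality is short. Choose one of polynomial bit size and put $x'=x_\varepsilon$. Every point of $K$ lies below a maximal one, so
\[
 \cl A_{x'}=\{y\mid x'\le y\le v\text{ for some }v\in H\}.
\]
This is the projection of a polytope of pairs $(y,v)$ with at most $2n$ facets. It therefore has at most $4^n$ vertices, all of them small.

\paragraph{Verifying a simple trap.}
Guess a small $x$ and at most $4^n$ small points, with convex hull $L\ne\{x\}$. As $n$ is fixed, the affine hull and the facets of $L$ can be listed in polynomial time. Use Lemma~\ref{lem:alg} and linear programming to check that $x\in A$ and $\cl A_x=L$.

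Put $I=I(x)$, which can be read off $L$. The polytope $L$ is full-dimensional in $x+\R^I$ and downward closed within $\up x$. So each of its facets is given either by $y_i\ge x_i$, or by $w\cdot y\le c$ with $w\ge0$ non-zero and supported in $I$. Call the latter \emph{upper} facets.

If $y\in A_x$ lies on an upper facet, then $I(y)$ misses the support of $w$, so $I(y)\ne I$. If it lies on none, then $y+\varepsilon\sum_{i\in I}e_i\in\ri L\subseteq A$ for some $\varepsilon>0$, so $I(y)=I$. Hence $x$ is a trap iff $A$ misses every upper facet, which Lemma~\ref{lem:alg} decides. \qed
\end{proof}

\subsection{An Unbounded Number of Targets}

For unbounded $n$ there may be exponentially many upper facets to check. The next reduction shows that the extra difficulty is inherent.

\begin{lemma}\label{lem:pi}
\textsc{Domination} is $\PiTwo$-hard for one-loop instances.
\end{lemma}

\begin{proof}
Let $\varphi$ be a CNF formula with $M\ge1$ non-empty clauses over $x_1,\dots,x_m$, and let $U\subseteq[m]$. It is $\PiTwo$-hard to decide whether every assignment $u$ of the variables indexed by $U$ extends to a model of $\varphi$~\cite{Stock}. We associate a box of weights with each $u$, whose vertices are the extensions of $u$.

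\paragraph{Construction.}
Use $n=2m$ coordinates, named $j$ and $j'$ for $j\in[m]$. Let $d_{x_j}$ be $e_j-e_{j'}$ for $j\in U$ and $\frac13(e_j-e_{j'})$ for $j\notin U$. Let $d_{\neg x_j}=-d_{x_j}$. Define
\begin{align*}
 P&=\conv\{e_j+e_{j'}\mid j\in[m]\}+\sum_{j\in U}\conv\{3e_j,\ 2e_j+2e_{j'},\ 3e_{j'}\},\\
 T&=\sum_{C}\conv\{d_\ell\mid\ell\in C\}-\frac{\gamma}{3m}\one,
\end{align*}
where $\gamma=M-\frac1{D+1}$ and $D=(2m+1)!\,(4M)^{2m+1}$. Put $Q=P+T$, and let $X$, $K$ and $g$ be as in Lemma~\ref{lem:retry}. The set $X$ has a circuit of polynomial size with one $\retry$-gate. We have
\[
 X=\{b+tv\mid b\in P,\ v\in T,\ 0<t\le1\},\qquad K=P\cup X,
\]
as well as $g=h_T$ and $h_K=h_P+\max(0,g)$. We normalize weights to $\Delta=\{w\ge0\mid w\cdot\one=3m\}$. On $\Delta$ we have $g=f-\gamma$, where $f(w)=\sum_C\max_{\ell\in C}w\cdot d_\ell$.

For $b\in P$, let $N(b)$ be the polytope of all $w\in\Delta$ for which $b$ is $w$-optimal in $P$. For an assignment $u$, let $N_u$ be the box of all $w\in\Delta$ such that
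\begin{itemize}
\item $w_j+w_{j'}=3$ for all $j\in[m]$, and
\item for $j\in U$, the pair $(w_j,w_{j'})$ is $(2,1)$ if $u$ makes $x_j$ true, and $(1,2)$ otherwise.
\end{itemize}
We need four facts. For the second and third, recall that a sum of points is optimal in a sum of polytopes iff each summand is optimal in its own polytope.

\smallskip\noindent
(i) \emph{If $u$ extends to a model, then $g>0$ somewhere on $N_u$. Otherwise $g<0$ on all of $N_u$.}
At a vertex of $N_u$, each $w\cdot d_\ell$ is $\pm1$, and these signs describe an extension of $u$. All extensions arise in this way. The value of $f$ at the vertex is $M$ minus twice the number of falsified clauses. The claim follows because $f$ is convex and $M-2<\gamma<M$.

\smallskip\noindent
(ii) \emph{For each $u$ there is $b_u\in P$ with $N(b_u)=N_u$.}
In the first summand of $P$ take the barycentre, which is optimal iff all sums $w_j+w_{j'}$ are equal. In the triangle for $j\in U$, take the midpoint of the edge with outer normal $(2,1)$ or $(1,2)$, as $u$ prescribes.

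\smallskip\noindent
(iii) \emph{If $N(b)$ contains a positive weight, then $N(b)\supseteq N_u$ for some $u$.}
Write $b$ as a sum of points of the summands. The point in each triangle is maximal there, so it lies on one of the two edges just mentioned. Choose $u$ accordingly. Every point of the first summand is optimal throughout $N_u$.

\smallskip\noindent
(iv) \emph{If $N$ is a non-empty face of some $N(b)$, then $\min_N g\ne0$.}
The vertices of $P$ have entries in $\{0,\dots,4\}$. Within $\Delta$, the polytope $N(b)$ is defined by inequalities $w\cdot(p-p')\ge0$, where $p,p'$ are vertices of $P$. Also, $3f$ is a maximum of linear forms with integer coefficients of absolute value at most $3M$. So $\min_N f$ is the value of a linear program in $2m+1$ variables, with integer right-hand sides and an integer matrix whose entries are bounded by $4M$. By Cramer's rule its denominator is at most $D$, whereas $\gamma$ has denominator $D+1$.

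\paragraph{If some $u$ does not extend, domination fails.}
By (i), $g<0$ on $N_u$. For a positive $w\in N_u$ we have $h_K(w)=h_P(w)=w\cdot b_u$, so $b_u\in\Max K$. If $b_u$ is $w$-optimal in $K$ for some $w\in\Delta$, then it is $w$-optimal in $P$. By (ii), $w\in N_u$, and so $g(w)<0$. Lemma~\ref{lem:retry}(\ref{r:dom}) applies.

\paragraph{If every $u$ extends, domination holds.}
We first show that $\Max X$ is dense in $\Max K$. Let $z\in\Max K\setminus X$, so that $z\in P$. Choose a positive $w\in\Delta$ for which $z$ is optimal in $K$. Then $w\in N(z)$ and $g(w)\le0$. By (iii) and (i), some $w'\in N(z)$ has $g(w')>0$. The segment from $w$ to $w'$ therefore contains a zero $w''\neq w'$ of $g$, which is a positive weight in $N(z)$. Choose $v\in T$ with $w''\cdot v=0$. For every $t\in(0,1]$, the point $z+tv\in X$ is $w''$-optimal in $K$, and hence maximal. These points tend to $z$ as $t\to0$.

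Now let $x=b+tv$ be any point of $X$. We distinguish three cases.
\begin{enumerate}
\item Suppose that $x\notin\dn P$. A maximal point of $K$ above $x$ is then outside $P$. So it lies in $X$, and thus in $\Max X$.
\item Suppose that some point of $K$ exceeds $x$ strictly in every coordinate. Then so does a point of $\Max K$ and, by density, a point of $\Max X$.
\item Otherwise, $x\le b'$ for some $b'\in P$, and by separation $x$ is $w$-optimal in $K$ for some $w\in\Delta$.
\end{enumerate}
It remains to exclude the third case. From $h_K(w)=w\cdot x\le w\cdot b'\le h_P(w)$ we get $g(w)\le0$ and
\[
 h_P(w)=w\cdot b+t\,w\cdot v .
\]
Since $w\cdot b\le h_P(w)$ and $w\cdot v\le g(w)\le0$, it follows that $w\in N(b)$ and $w\cdot v=g(w)=0$. Let $N$ be the face of $N(b)$ with $w\in\ri N$. Every $w'\in N$ satisfies
\[
 w'\cdot b+t\,w'\cdot v\le w'\cdot b'\le w'\cdot b,
\]
so $w'\cdot v\le0$. The linear function $w'\mapsto w'\cdot v$ thus attains its maximum over $N$ at the relative interior point $w$, and so it vanishes on all of $N$. Hence $g\ge0$ on $N$. Together with $g(w)=0$, this contradicts (iv). \qed
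\end{proof}

\subsection{Proof of Theorem~\ref{thm:dom}}

For fixed $n$, combine Lemmas~\ref{lem:two} and~\ref{lem:fixed}. For unbounded $n$, hardness is Lemma~\ref{lem:pi}. For membership, note that $A\setminus\dn\Max A$ is short, and so is $\Max A\cap\up p$ for each small $p$. Hence \textsc{Domination} holds iff for every small $p$ there is a small $q$ such that $p\notin A$ or $p\le q\in\Max A$. This last condition is in $\NP$ by Theorem~\ref{thm:shape}, so the problem is in $\PiTwo$. \qed

\section{Conclusion and Future Work}

For sink targets, a sure parity objective can remove any semilinear part of the boundary that convexity and downward closure allow. A given trade-off can still be tested in $\NPc$. However, two targets and one retry loop already make it $\NP$-complete whether any Pareto-optimal trade-off survives. With arbitrarily many targets, it is $\PiTwo$-complete whether the survivors dominate everything else.

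We have not bounded the memory that Pareto-optimal strategies need. It would also be interesting to classify the same four problems for probabilistic parity objectives, where plays that never reach a sink contribute to the value and Lemma~\ref{lem:flow} no longer applies as stated.

\end{document}
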